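# Unavoidable bias in the recovery of multiple subspaces by geometric $l_p$ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider data drawn from $K\ge2$ random $d$-dimensional subspaces of $\mathbb R^D$ and from a fixed outlier distribution. We fit $K$ subspaces by minimizing the sum of the $p$th powers of the distances, where $p>1$. Lerman and Zhang asserted that recovery fails when the outliers fill a ball. We show that if $p\ge2$ or $D-d\ge11$, then it fails for every outlier distribution other than the point mass at the origin. The bias is at least of order $(\alpha_0m)^{1/(p-1)}$, where $\alpha_0$ is the fraction of outliers and $m$ is their $p$th moment. This bound is sharp in order and uniform over outlier distributions. In contrast, for hyperplanes and any $1<p<2$, we construct an outlier density under which a set of configurations of positive measure is recovered consistently. We also prove the assertion of Lerman and Zhang in all dimensions. For $1<d<D-1$, its published proof relies on a false lemma.

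## 1. Introduction

A basic way to fit $d$-dimensional linear subspaces $\mathbf L=(L_1,\dots,L_K)$ to a data set $\mathcal X\subset\mathbb R^D$ is to minimize the energy

$$
e_{l_p}(\mathcal X,\mathbf L)=\sum_{x\in\mathcal X}\ \min_{1\le i\le K}\operatorname{dist}^p(x,L_i). \tag{1}
$$

The $K$-subspaces algorithm uses $p=2$. Lerman and Zhang [4] found that the behavior of (1) changes at $p=1$. For $p\le1$, a small fraction of arbitrary outliers does no harm. For $p>1$, their Theorem 1.3 states that almost no configuration is even nearly recovered, provided that the outlier distribution dominates Lebesgue measure on a ball around the origin.

We ask how far this negative result extends. Its hypothesis excludes discrete, clustered and low-dimensional outliers, and it looks like an artifact of the proof: outliers that are fixed in advance should not be in balance around subspaces drawn at random. We confirm this when $p\ge2$ or the codimension is at least 11. For hyperplanes and $1<p<2$ it is false.

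### 1.1. Background and related work

The closest result is Theorem 1.3 of [4], and we use the Voronoi regions and the first-order condition of that paper. Its estimates of the bias ([4], Section 4.5.5) involve the very quantities whose nonvanishing is in question, so they are not uniform over outlier distributions. Its argument for $1<d<D-1$ uses [4], Lemma 4.3, to which we give a counterexample in Section 4.1.

The companion paper [5] has a negative result for $p>1$ with arbitrary outliers. It fits a single subspace, and the bias there comes from the inliers of the other subspaces. That source of bias is absent from (1). Adversarial outliers for one subspace are studied in [8], and guarantees for $K$-subspaces without outliers appear in [6, 13].

Several of our tools have precedents. Integrals over Voronoi walls occur in Pollard's second derivative of the $K$-means energy [10]. Our example adapts the idea of Menshov's correction theorem [9], which improves the spectrum of a function by changing it on a small set. It was also suggested by the local flexibility of fractional potentials [2, 3].

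### 1.2. Basic conventions and notation

Throughout, $K\ge2$, $1\le d<D$ and $p>1$. We write $n=D-d$ for the codimension, $S$ for the unit sphere of $\mathbb R^D$ and $\nu_0$ for the uniform distribution on $S$.

The geodesic distance $\operatorname{dist}_G$ on the Grassmannian $\mathrm G(D,d)$ is the Euclidean norm of the vector of principal angles. Let $\mathcal G=\mathrm G(D,d)^K$ and let $\gamma$ be its uniform distribution. We compare configurations by

$$
\Delta(\mathbf L,\mathbf L')=\min_\pi\max_i\operatorname{dist}_G(L_i,L'_{\pi(i)}),
$$

where $\pi$ ranges over permutations. We recall from [4], Lemma 2.2, that

$$
|\operatorname{dist}(x,L)-\operatorname{dist}(x,L')|\le|x|\operatorname{dist}_G(L,L'). \tag{2}
$$

An event holds with overwhelming probability (w.o.p.) if it fails with probability at most $Ce^{-N/C}$, where $C$ does not depend on the sample size $N$.

### 1.3. Setting of this paper

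We first fix an outlier distribution $\mu_0$ on the unit ball with

$$
m=\int|x|^p\,d\mu_0>0.
$$

We then draw $\mathbf L^*$ from $\gamma$. The set $\mathcal X$ consists of $N$ i.i.d. points from $\mu=\sum_{i=0}^K\alpha_i\mu_i$, where all weights are positive. The inlier distributions $\mu_1,\dots,\mu_K$ are arbitrary distributions on the unit ball. Their *noise level* is

$$
\varepsilon=\max_{i\ge1}\bigl(\mathbb E_{\mu_i}\operatorname{dist}^{p-1}(x,L_i^*)\bigr)^{1/(p-1)}.
$$

This quantity tends to zero with the noise level used in [4].

We call the inliers *spherical* if each $\mu_i$ is supported on $L_i^*$ and is a rotated copy of one spherically symmetric distribution $\hat\mu$ on $\mathbb R^d$ with $\hat\mu(\{0\})<1$. We put $\alpha_{\min}=\min_{i\ge1}\alpha_i$ and

$$
\beta=(\alpha_0m)^{1/(p-1)}.
$$

### 1.4. Statistical problems of this paper

The first problem is whether some $\mu_0$ allows $\mathbf L^*$ to minimize the expected energy with positive $\gamma$-probability. When no $\mu_0$ does, the second problem is to find how small the bias can be for the most favorable $\mu_0$.

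### 1.5. Main theory

We begin with the lower bound.

**Theorem 1.1.** *Assume that $p\ge2$ or $D-d\ge11$. For every $\eta>0$ there is $c=c(D,d,K,p,\eta)>0$ with the following property. For every $\mu_0$ there is a set $\Omega\subseteq\mathcal G$ with $\gamma(\Omega)>1-\eta$ such that, if $\mathbf L^*\in\Omega$ and $\varepsilon\le c\beta$, then with probability at least $1-\exp(-c(\alpha_0m)^2N)$ every local minimizer $\hat{\mathbf L}$ of (1) satisfies*

$$
\Delta(\hat{\mathbf L},\mathbf L^*)>c\beta .
$$

In the remaining cases, it suffices that the outliers occupy almost all directions.

**Theorem 1.2.** *Let $p>1$ and $1\le d<D$ be arbitrary. If $\mu_0(\{x\ne0:x/|x|\in A\})>0$ whenever $\nu_0(A)>0$, then the conclusion of Theorem 1.1 holds for $\mu_0$, with $c$ depending also on $\mu_0$.*

Letting $\eta\to0$ gives Theorem 1.3 of [4]. The next theorem shows that such a hypothesis cannot be dropped in general. It cannot even be weakened to 99% of the directions.

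**Theorem 1.3.** *Assume that $d=D-1$ and $1<p<2$. There are an absolutely continuous $\mu_0$ and a set $\Omega\subseteq\mathcal G$ with $\gamma(\Omega)>0$ such that the following holds. For spherical inliers there is $c=c(\mu_0,\Omega,\hat\mu,p)>0$ such that, if $\mathbf L^*\in\Omega$ and $\alpha_0\le c\,\alpha_{\min}$, then:*

1. *up to permutation, $\mathbf L^*$ is the unique minimizer of the expected energy;*
2. *for every $\kappa>0$, w.o.p. all global minimizers of (1) satisfy $\Delta(\hat{\mathbf L},\mathbf L^*)<\kappa$.*

*If $K=2$, the density of $\mu_0$ can be chosen positive on the unit ball outside a cone of arbitrarily small solid angle.*

Thus, for hyperplanes, every outlier distribution prevents recovery if and only if $p\ge2$. Finally, the order of the bias in Theorem 1.1 is exact.

**Proposition 1.4.** *For spherical inliers and any $\mu_0$, w.o.p. all global minimizers of (1) satisfy $\Delta(\hat{\mathbf L},\mathbf L^*)\le C\beta$. Here $C$ depends only on $d$, $K$, $p$, $\hat\mu$ and on positive lower bounds for $\alpha_{\min}$ and $\min_{i\ne j}\operatorname{dist}_G(L_i^*,L_j^*)$.*

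In the range of Theorem 1.1, the most favorable and the most harmful outliers with a given $p$th moment therefore cause the same bias, up to a constant factor.

### 1.6. Structure of the paper

Section 2 proves Theorems 1.1 and 1.2, and Section 3 proves Theorem 1.3. Section 4 discusses the earlier proof and the cases left open. The Appendix proves the technical lemmata and Proposition 1.4.

## 2. Proof of Theorems 1.1 and 1.2

### 2.1. Preliminaries

#### 2.1.1. Notation

By homogeneity, the outliers enter only through $m$ and the probability measure $\nu$ on $S$ given by

$$
\nu(A)=m^{-1}\int|x|^p\,\mathbf 1(x/|x|\in A)\,d\mu_0 .
$$

For a point $x$ and a subspace $L$ we write $a=P_Lx$, $b=x-a$ and $s=|b|^2$. A subscript $i$ means that $L=L_i$. For a configuration, the absence of a subscript means that $L=L_1$.

A tangent vector at $L$ is a matrix $C=(I-P_L)CP_L$, with the Frobenius norm. It moves $P_L$ with velocity $C+C^T$. Hence, with $\nabla$ denoting the gradient in the subspaces,

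$$
\dot a=-\dot b=Ca+C^Tb,\qquad \nabla s=-2ba^T. \tag{3}
$$

The Voronoi regions are $Y_i=\{x\in S:s_i<s_j\text{ for all }j\ne i\}$. For fixed $x\in S$, the variables $s_1,\dots,s_K$ are independent under $\gamma$, with density

$$
\varrho(s)\propto s^{n/2-1}(1-s)^{d/2-1}.
$$

By Fubini's theorem, for almost every $\mathbf L$ the regions cover $\nu$-almost all of $S$ and $\nu(L_i)=0$ for all $i$.

For a function $\psi(x,L)$ we define a function on $\mathcal G$ by

$$
\langle\psi\rangle(\mathbf L)=\int_{Y_1(\mathbf L)}\psi(x,L_1)\,d\nu(x).
$$

We call $\psi$ *admissible* if it is smooth where $b\ne0$ and, for some $z<n$,

$$
|\psi|\le C|b|^{1-z},\qquad|\nabla\psi|\le C|b|^{-z}.
$$

Matrix-valued functions are treated entrywise.

For $x\in S$, let $U_x=\{\mathbf L:x\in Y_1(\mathbf L)\}$. The *walls* of $U_x$ are the smooth hypersurfaces

$$
W_x^j=\{\mathbf L:\ 0<s_1=s_j<1,\ \ s_1<s_l\text{ for }l\ne1,j\},\qquad 2\le j\le K.
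$$

Let $\sigma_x^j$ be the surface measure on $W_x^j$, divided by $|\nabla(s_j-s_1)|$ and by the volume of $\mathcal G$. We write $\partial$ for the distributional gradient on $(\mathcal G,\gamma)$.

#### 2.1.2. Auxiliary lemmata

We use the following *locality property* ([1], Proposition 3.73 and Theorem 3.83, applied in charts). If $H$ has bounded variation, then the absolutely continuous part of $\partial H$ vanishes almost everywhere on $\{H=0\}$.

The next two lemmata are proved in the Appendix.

**Lemma 2.1.** *For every $x\in S$,*

$$
\partial\mathbf 1_{U_x}=\sum_{j\ge2}\nabla(s_j-s_1)\,\sigma_x^j, \tag{4}
$$

*and this measure has finite total variation, independent of $x$. If $\psi$ is admissible, then $\langle|\nabla\psi|\rangle$ is integrable, $\langle\psi\rangle$ has bounded variation and*

$$
\partial\langle\psi\rangle=\langle\nabla\psi\rangle\,\gamma+\int_S\psi(x,L_1)\,\partial\mathbf 1_{U_x}\,d\nu(x). \tag{5}
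$$

*The last integral converges absolutely in total variation.*

**Lemma 2.2.** *Let $d\ge1$, $0<z<1$ and $n'\ge6$. Put $R_1=1+(d+4)/n'$ and $R_2=1+(d+4)/(n'-2)$. For every $\tau\ge0$ and $y=(1+\tau)/R_2$,*

$$
y^2\Bigl(\tau+\frac d{z+4}\Bigr)-2y\Bigl(\tau+\frac d{z+2}\Bigr)+\frac{R_1}{R_2}\Bigl(\tau+\frac dz\Bigr)>0. \tag{6}
$$

### 2.2. Reduction to a statement on stationary configurations

Consider the configurations in which $L_1$ has outliers in its region but is not pulled by them:

$$
Z=Z_\nu=\{\mathbf L:\ \nu(Y_1)>0,\ \ \langle|b|^{p-2}ba^T\rangle=0\}.
$$

**Proposition 2.3.** *If $p\ge2$, or $n\ge11$, or $\nu_0\ll\nu$, then $\gamma(Z_\nu)=0$.*

We show here that this proposition implies both theorems. For Theorem 1.1, let $\mathcal N$ be the set of all probability measures on $S$. For Theorem 1.2, whose hypothesis says that $\nu_0\ll\nu$, let $\mathcal N=\{\nu\}$. In both cases $\mathcal N$ is weakly compact.

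#### 2.2.1. A uniform rate of descent

Let $\mathbf A=(A_1,\dots,A_K)$ consist of skew-symmetric matrices of operator norm at most 1. If $L_i$ is rotated by $e^{tA_i}$, the derivative of $|b_i|^p$ at $t=0$ is

$$
-p|b_i|^{p-2}\,b_i^TA_ia_i .
$$

This expression is continuous, because $p>1$. Let $g(x,\mathbf L,\mathbf A)$ be its maximum over the indices $i$ that minimize $s_i$. Let $g_r(x,\mathbf L,\mathbf A)$ be the supremum of $g(x,\mathbf L',\mathbf A)$ over all $\mathbf L'$ with $\max_i\operatorname{dist}_G(L_i,L_i')\le r$.

The functions $g$ and $g_r$ are upper semicontinuous in $(x,\mathbf L)$ and homogeneous of degree $p$ in $x$. They are bounded in absolute value by $p$ on the unit ball, and $g_r\downarrow g$ as $r\downarrow0$. Therefore the sets

$$
O_r=\Bigl\{(\nu,\mathbf L):\ \int g_r(x,\mathbf L,\mathbf A)\,d\nu<-r\ \text{ for some }\mathbf A\Bigr\}
$$

are open and increase as $r\downarrow0$. Denote their sections by $O_r(\nu)\subseteq\mathcal G$.

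Fix $\nu\in\mathcal N$. By Proposition 2.3 and symmetry in the indices, for almost every $\mathbf L$ ties have $\nu$-measure zero and some matrix

$$
H=\int_{Y_i}|b_i|^{p-2}b_ia_i^T\,d\nu
$$

is nonzero. Take $A_i$ to be a positive multiple of $H-H^T$ and the other $A_j$ to be zero. Since $H^2=0$, this gives $\int g\,d\nu<0$. Hence $\gamma(O_r(\nu))\uparrow1$ as $r\downarrow0$.

By Fatou's lemma, the sets $\{\nu:\gamma(O_r(\nu))>1-\eta\}$ are open. They increase and cover $\mathcal N$, so one of them contains $\mathcal N$. We fix such an $r\le1$ and set $\Omega=O_r(\nu)$.

#### 2.2.2. Passing to the sample

Put

$$
c=\min\Bigl\{\frac{r^2}{8p^2},\ \Bigl(\frac r{p\,2^{p+1}}\Bigr)^{1/(p-1)}\Bigr\},\qquad\kappa=c\beta\le r .
$$

For $\mathbf L^*\in\Omega$, choose $\mathbf A$ as in the definition of $O_r$. By (2), for $i\ge1$ and $\varepsilon\le\kappa$,

$$
\mathbb E_{\mu_i}g_\kappa(x,\mathbf L^*,\mathbf A)\le p\,\mathbb E_{\mu_i}\bigl(\kappa+\operatorname{dist}(x,L_i^*)\bigr)^{p-1}\le p\,2^p\kappa^{p-1}\le r\alpha_0m/2 .
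$$

The outliers contribute at most $-r\alpha_0m$, so $\mathbb E_\mu g_\kappa\le-r\alpha_0m/2$. By Hoeffding's inequality,

$$
\sum_{x\in\mathcal X}g_\kappa(x,\mathbf L^*,\mathbf A)<0 \tag{7}
$$

with probability at least $1-\exp(-c(\alpha_0m)^2N)$. On this event, every $\mathbf L$ with $\Delta(\mathbf L,\mathbf L^*)\le\kappa$ has, after relabeling, a negative one-sided derivative of (1) in the direction $\mathbf A$. It is thus not a local minimizer.

It remains to prove Proposition 2.3.

### 2.3. Removing the walls

We would like to differentiate the equation that defines $Z$. The obstacle is the last term of (5), which accounts for outliers that change regions. The key observation is that one trace of the mixed second derivatives of the energy has a fixed sign on each wall. This forces the term to vanish on almost all of $Z$.

**Lemma 2.4.** *There is a Borel set $Z'\subseteq Z$ of configurations of distinct subspaces such that $\gamma(Z\setminus Z')=0$ and*

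$$
|\partial\mathbf 1_{U_x}|(Z')=0\quad\text{for $\nu$-almost every }x. \tag{8}
$$

*Consequently, if $\psi$ is admissible and $\langle\psi\rangle=0$ almost everywhere on $Z$, then $\langle\nabla\psi\rangle=0$ almost everywhere on $Z$.*

*Proof.* The matrix $\Psi=|b|^{p-2}ba^T$ is admissible with $z=2-p<1$, and $\langle\Psi\rangle=0$ on $Z$. By locality, we can remove a $\gamma$-null set from $Z$ to obtain $Z'$ with $|\partial\langle\Psi\rangle|(Z')=0$. We also remove the configurations with a repeated subspace.

Fix $j\ge2$. By (3)–(5), the component of $\partial\langle\Psi_{kl}\rangle$ in the variable $L_j$ is the matrix-valued measure

$$
-2\int_S|b_1|^{p-2}(b_1)_k(a_1)_l\ b_ja_j^T\ \sigma_x^j\,d\nu(x).
$$

We take its $(l,k)$ entry, sum over $k$ and $l$, and evaluate on $Z'$. This gives

$$
\int_S\int_{Z'}|b_1|^{p-2}\,(b_1\cdot a_j)(a_1\cdot b_j)\,d\sigma_x^j\,d\nu(x)=0. \tag{9}
$$

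Now $b_1\cdot a_j=|a_j|^2-a_1\cdot a_j$ and $a_1\cdot b_j=|a_1|^2-a_1\cdot a_j$. On the wall $|a_1|=|a_j|$, and so

$$
(b_1\cdot a_j)(a_1\cdot b_j)=\tfrac14|a_1-a_j|^4 .
$$

We claim that this is positive $\sigma_x^j$-almost everywhere on $Z'$. If $D=2$, then $a_1=a_j\ne0$ would imply $L_1=L_j$. If $D\ge3$, apply the rotations fixing $x$ to $L_j$ alone. They preserve $\sigma_x^j$ and move $a_j$ transitively over a sphere of dimension $D-2$ and radius $\sqrt{s_j(1-s_j)}>0$. Hence $\{a_1=a_j\}$ is $\sigma_x^j$-null.

Equation (9) now gives $\sigma_x^j(Z')=0$ for $\nu$-almost every $x$, which proves (8). By (5) and (8), the restriction of $\partial\langle\psi\rangle$ to $Z'$ is $\langle\nabla\psi\rangle\gamma$. The last assertion follows by locality. ∎

### 2.4. Concluding the case $\nu_0\ll\nu$

In this case (8) holds for $\nu_0$-almost every $x$. For a polynomial $\phi$, let $H(\mathbf L)=\int_{Y_1}\phi\,d\nu_0$. Then $\partial H=\int\phi(x)\,\partial\mathbf 1_{U_x}\,d\nu_0$ vanishes on $Z'$.

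Let $A$ be skew-symmetric. Rotating all $K$ subspaces together gives

$$
H(e^{tA}\mathbf L)=\int_{Y_1(\mathbf L)}\phi(e^{tA}x)\,d\nu_0 .
$$

The distributional derivative of $H$ along this flow is therefore the function $\int_{Y_1}\nabla_x\phi\cdot Ax\,d\nu_0$. It must vanish almost everywhere on $Z'$. By taking countable bases, we see that for almost every $\mathbf L\in Z'$ it vanishes for all $\phi$ and $A$ simultaneously.

For such $\mathbf L$, the restriction of $\nu_0$ to $Y_1$ is rotation invariant, so $\nu_0(Y_1)\in\{0,1\}$. This is impossible, since for distinct subspaces $Y_1$ and $Y_2$ are disjoint nonempty open sets. Thus $\gamma(Z)=0$.

### 2.5. Concluding the case $p\ge2$

From now on, all identities hold almost everywhere on $Z$. Consider the statement

$$
\langle|b|^{-z}ba^T\rangle=0. \tag{10}
$$

It is true for $z=2-p$ by the definition of $Z$.

Suppose that (10) holds for some $z<n$. By Lemma 2.4, the gradient of its integrand also has integral zero. Let $e\in L_1$ and $f\in L_1^\perp$ be unit vectors, and write $x_e=x\cdot e$ and $x_f=x\cdot f$. We differentiate in the direction $C=fe^T$ using (3), and then multiply by $f^T$ on the left and by $e$ on the right. The result, valid for all such $e$ and $f$, is

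$$
\langle|b|^{-z}(x_e^2-x_f^2)\rangle=z\,\langle|b|^{-z-2}x_e^2x_f^2\rangle. \tag{11}
$$

Let $\theta_k$ be the nonzero principal angles between $L_1$ and $L_2$. There are orthonormal $e_k\in L_1$ and $f_k\in L_1^\perp$ such that $L_2$ is the orthogonal sum of $L_1\cap L_2$ and the lines spanned by $\cos\theta_k\,e_k+\sin\theta_k\,f_k$. Hence

$$
s_2-s_1=\sum_k\bigl[\sin^2\theta_k\,(x_{e_k}^2-x_{f_k}^2)-\sin(2\theta_k)\,x_{e_k}x_{f_k}\bigr].
$$

The mixed terms integrate to zero by (10), and so

$$
\langle|b|^{-z}(s_2-s_1)\rangle=\sum_k\sin^2\theta_k\,\langle|b|^{-z}(x_{e_k}^2-x_{f_k}^2)\rangle. \tag{12}
$$

The left side is positive, because $s_2>s_1$ on $Y_1$, $\nu(Y_1)>0$ and $\nu(L_1)=0$. If $p\ge2$, then $z=2-p\le0$, and (11) shows that the right side is at most zero. Thus $\gamma(Z)=0$.

### 2.6. Conclusion: the case where $1<p<2$ and $n\ge11$

Here (11) has the wrong sign. However, a large codimension makes more negative powers of $|b|$ admissible, so we can keep differentiating.

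#### 2.6.1. Raising the exponent

Suppose that (10) holds for some $0<z<n-1$. We sum (11) over orthonormal bases of $L_1$ and $L_1^\perp$ and use $|a|^2=1-|b|^2$. This gives

$$
\bigl\langle(n-z)|b|^{-z}-(D-z)|b|^{2-z}\bigr\rangle=0. \tag{13}
$$

The integrand is admissible, since $z+1<n$. By Lemma 2.4,

$$
z(n-z)\langle|b|^{-z-2}ba^T\rangle=(z-2)(D-z)\langle|b|^{-z}ba^T\rangle=0 .
$$

So (10) holds for $z+2$. Consequently, (10)–(13) hold for $z=2-p$, $4-p$, $6-p$ and $8-p$.

#### 2.6.2. Three moments that no positive measure has

Let $M_z=\langle|b|^{2-z}\rangle>0$ and $\tau=|a|^2/|b|^2=|b|^{-2}-1$. By (13),

$$
M_{z+2}=\frac{D-z}{n-z}\,M_z .
$$

Summing (11) over $f$ alone gives the first identity below. Summing it over $e$ alone then gives the second:

$$
\langle|b|^{-z}x_e^2\rangle=\frac{M_z}{n-z},\qquad
\langle|b|^{-z}(d+z\tau)x_f^2\rangle=\frac{dM_z}{n-z}.
$$

For $z=2-p$, $4-p$ and $6-p$, it follows that

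$$
\begin{aligned}
\langle|b|^{-z}(d+z\tau)(x_e^2-x_f^2)\rangle
&=\frac{(d-z)M_z}{n-z}+\frac{zM_{z+2}}{n-z-2}-\frac{dM_z}{n-z}\\
&=\frac{z(d+2)M_z}{(n-z)(n-z-2)} .
\end{aligned}
$$

This does not depend on $e$ or $f$. Applying (12) with the exponents $z$ and $z+2$, we obtain

$$
I_z:=\Bigl\langle|b|^{-z}\Bigl(\tau+\frac dz\Bigr)(s_2-s_1)\Bigr\rangle=\frac{(d+2)M_z}{(n-z)(n-z-2)}\sum_k\sin^2\theta_k .
$$

Now fix $z=2-p\in(0,1)$ and $n'=n-4-z>6$. In the notation of Lemma 2.2,

$$
\frac{I_{z+2}}{I_z}=\frac{D-z}{n-z-4}=R_1,\qquad\frac{I_{z+4}}{I_{z+2}}=\frac{D-z-2}{n-z-6}=R_2 .
$$

Therefore

$$
\frac{I_{z+4}}{R_2^2}-\frac{2I_{z+2}}{R_2}+\frac{R_1}{R_2}I_z=0 .
$$

But this is the integral of the left side of (6) against the nonzero positive measure $|b|^{-z}(s_2-s_1)\mathbf 1_{Y_1}\nu$, so it is positive. Thus $\gamma(Z)=0$. This proves Proposition 2.3, and with it Theorems 1.1 and 1.2.

## 3. Proof of Theorem 1.3

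### 3.1. Preliminaries

Let $D=d+1$ and $1<p<2$. We write $x=(\xi,y)\in\mathbb R^d\times\mathbb R$ and $L(w)=\{y=w\cdot\xi\}$ for $w\in\mathbb R^d$. Then

$$
\operatorname{dist}^p(x,L(w))=|y-w\cdot\xi|^p/T(w),\qquad T(w)=(1+|w|^2)^{p/2}.
$$

Let $\rho$ be the reflection that exchanges $\xi_1$ and $y$. The points closer to $L(0)$ than to $\rho L(0)$ form the open cone $V=\{|y|<|\xi_1|\}$.

We will construct a positive measure $\Lambda$ inside $V$ such that

$$
\int|y-w\cdot\xi|^p\,d\Lambda=T(w) \tag{14}
$$

for a set of small $w$ of positive measure.

The role of $p=2$ is visible at second order. There, (14) asks the slope $\xi_1/y$ to have mean square $1/(p-1)$ under $|y|^p\Lambda$, whereas $|\xi_1/y|>1$ on $V$. For $p<2$ there is room to spare. We use it to place a small mass near $L(0)$ that corrects all the higher orders.

Let $B$ be the closed unit ball of $\mathbb R^d$, and let $\|\cdot\|_*$ be the norm of $C^{d+21}(2B)$. Put

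$$
\Gamma=\{\zeta\in\mathbb R^d:|\zeta_1|\ge|\zeta|/(4\sqrt d)\}.
$$

### 3.2. Auxiliary lemmata

The first lemma solves a one-dimensional version of (14). The second moves the spectrum of a function into $\Gamma$, while preserving its values on a set of positive measure. The third controls the inliers. All three are proved in the Appendix.

**Lemma 3.1.** *There are an integrable weight $\varpi>0$ on $(-1,1)$ and a bounded linear map $J$ from the even functions in $C^6[-1,1]$ to $C[-1,1]$ such that $J(t^2)=1$ and*

$$
\int_{-1}^1\bigl(|y-t|^p-|y|^p\bigr)\,J\phi(y)\,\varpi(y)\,dy=\phi(t)-\phi(0),\qquad|t|\le1 .
$$

**Lemma 3.2.** *There is a compact set $E\subseteq B$ of positive measure, containing $0$, with the following property. To every even $h\in C^{d+21}(2B)$ one can assign linearly a real function $k$, supported in $\Gamma\cap\{|\zeta|\ge1\}$, such that*

$$
\int|k(\zeta)|\,|\zeta|^6\,d\zeta\le C\|h\|_*\quad\text{and}\quad h(u)=\int k(\zeta)\cos(\zeta\cdot u)\,d\zeta\ \text{ for all }u\in E .
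$$

**Lemma 3.3.** *Let $1\le d<D$ and $p>1$ be arbitrary, and let $\delta=\min_{i\ne j}\operatorname{dist}_G(L_i^*,L_j^*)$. For spherical inliers there is $c_1=c_1(d,K,p,\hat\mu)>0$ such that, for all $\mathbf L$,*

$$
\sum_{i\ge1}\alpha_i\,\mathbb E_{\mu_i}\min_j\operatorname{dist}^p(x,L_j)\ge c_1\alpha_{\min}\,\delta^p\,\Delta(\mathbf L,\mathbf L^*)^p .
$$

### 3.3. Representing functions close to $|u|^2$

**Lemma 3.4.** *There are $\epsilon_0,C_0>0$ with the following property. Let $g$ be even, with $g(0)=0$ and $\|g-|u|^2\|_*\le\epsilon_0$. Then there is a positive absolutely continuous measure $\lambda_g$ on $(\Gamma\cap S^{d-1})\times[-1,1]$, of mass at most $C_0$, such that*

$$
\int|y-u\cdot\xi|^p\,d\lambda_g=g(u)+\ell(g)\quad\text{for all }u\in E. \tag{15}
$$

*The number $\ell(g)=\int|y|^p\,d\lambda_g\in[0,C_0]$ depends continuously on $g$.*

*Proof.* Apply Lemma 3.2 to $h=g-|u|^2$. Since $0\in E$, we have $\int k=0$. Choose $C_1$ such that $\|J(\cos\omega t)\|_\infty\le C_1\omega^6$ for all $\omega\ge1$. The matrix

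$$
\Sigma=C_1\int|k(\zeta)|\,|\zeta|^4\,\zeta\zeta^T\,d\zeta
$$

has norm $O(\epsilon_0)$.

Let $v$ be uniform on $([-2,-1]\cup[1,2])^d$. Then $\mathbb E\,vv^T=\frac73I$ and $|v_1|\ge|v|/(2\sqrt d)$. For small $\epsilon_0$, the density $q$ of $(I-\Sigma)^{1/2}v$ is therefore supported in $\Gamma$. Define

$$
\phi_\zeta(t)=k(\zeta)\cos(|\zeta|t)+\Bigl(C_1|k(\zeta)|\,|\zeta|^6+\tfrac37q(\zeta)|\zeta|^2\Bigr)t^2 .
$$

By the choice of $C_1$, $J\phi_\zeta\ge0$. Let $\lambda_g$ be the image of $J\phi_\zeta(y)\varpi(y)\,d\zeta\,dy$ under $(\zeta,y)\mapsto(\zeta/|\zeta|,y)$. It is positive and absolutely continuous, and its mass is bounded. By Lemma 3.1, for $u\in E$,

$$
\int\bigl(|y-u\cdot\xi|^p-|y|^p\bigr)\,d\lambda_g=h(u)+u^T\Sigma u+u^T(I-\Sigma)u=g(u).
$$

Finally, $\ell(g)$ is an affine combination of $\int|k||\zeta|^6$, $\operatorname{tr}\Sigma$ and a bounded linear functional of $k\in L^1(|\zeta|^6d\zeta)$. Each of these is continuous in $g$. ∎

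### 3.4. Construction of the outliers

Fix $\sigma^2$ with $1<\sigma^2<1/(p-1)$, and a small $\theta>0$. Let $t\in\mathbb R^d$ be a random vector with independent symmetric coordinates, each of variance $\sigma^2$. We choose the density of $t_1$ to be positive exactly on $\{1+\theta\le|t_1|\le1/\theta\}$, and the other densities to be positive exactly on $[-1/\theta,1/\theta]$. Thus $(t,1)\in V$.

The function $A(w)=\mathbb E|1-w\cdot t|^p$ is even and analytic near $0$, and

$$
T(w)-A(w)=h_0|w|^2+O(|w|^4),\qquad h_0=\frac p2\bigl(1-(p-1)\sigma^2\bigr)>0 .
$$

For $r>0$ and $l\in[0,C_0]$, put

$$
g_l(u)=\frac{T(ru)-A(ru)}{h_0r^2}+l\,\bigl(A(ru)-1\bigr).
$$

As $r\to0$, $\|g_l-|u|^2\|_*\to0$ uniformly in $l$. So Lemma 3.4 applies for small $r$. The continuous map $l\mapsto\ell(g_l)$ sends $[0,C_0]$ into itself and thus has a fixed point $l$. For this $l$ and $w=ru\in rE$, (15) becomes

$$
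T(w)=(1-h_0r^2l)\,A(w)+h_0r^{2-p}\int|ry-w\cdot\xi|^p\,d\lambda_{g_l}.
$$

This is (14). The measure $\Lambda$ is a positive combination of the law of $(t,1)$ and the image of $\lambda_{g_l}$ under $(\xi,y)\mapsto(\xi,ry)$.

Project $|x|^p\Lambda$ radially to $S$, symmetrize under $x\mapsto-x$ and normalize. The resulting probability measure $\nu_1$ is absolutely continuous. By (14), the function

$$
G(L)=\int\operatorname{dist}^p(x,L)\,d\nu_1
$$

is constant on $\{L(w):w\in rE\}$.

For all $r\le1/(8\sqrt d)$, the support of $\nu_1$ lies in one compact set $Q\subset V\cap S$. Choose an open neighborhood $U$ of $L(0)$ such that

$$
\operatorname{dist}(x,L)<\operatorname{dist}(x,\rho L')\quad\text{for all }x\in Q\text{ and }L,L'\in U. \tag{16}
$$

We then take $r$ so small that $L(w)\in U$ whenever $|w|\le r$.

The gradient of $G$ is Hölder continuous of order $p-1$, and it vanishes almost everywhere on each level set of $G$. Hence $\nabla G=0$ on a compact set $\mathcal E\subset U$ of positive measure.

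### 3.5. Conclusion of Theorem 1.3

We now choose $\nu$ and $\Omega$. Write $F(\mathbf L)=\int\min_i\operatorname{dist}^p(x,L_i)\,d\nu$.

If $K\ge3$, take $\nu=\nu_1$. By (16), $F(\mathbf L)=G(L_1)$ on $U\times(\rho U)^{K-1}$. Let $\Omega$ be a compact subset of $\mathcal E\times(\rho U)^{K-1}$ of positive measure, consisting of configurations of distinct subspaces.

If $K=2$, let $\nu$ be the average of $\nu_1$ and its image under $\rho$. By (16), $F(\mathbf L)=(G(L_1)+G(\rho L_2))/2$ on $U\times\rho U$. Let $\Omega=\mathcal E\times\rho\mathcal E$. As $\theta\to0$, the directions of the points $\pm(t,1)$ and of their reflections exhaust almost all of $S$. This gives the last assertion of the theorem.

In both cases, let $\mu_0$ be the law of a point with direction distributed as $\nu$ and an independent radius uniform on $[0,1]$. The gradient of $F$ vanishes on the compact set $\Omega$ and is Hölder continuous near it. Since $F$ is bounded and invariant under permutations, there is $C_2$ such that

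$$
|F(\mathbf L)-F(\mathbf L^*)|\le C_2\,\Delta(\mathbf L,\mathbf L^*)^p\quad\text{for all }\mathbf L^*\in\Omega,\ \mathbf L\in\mathcal G .
$$

On $\Omega$ the subspaces are separated by some $\delta>0$. By Lemma 3.3, the expected energy per point at $\mathbf L$ exceeds that at $\mathbf L^*$ by at least

$$
(c_1\alpha_{\min}\delta^p-C_2\alpha_0)\,\Delta(\mathbf L,\mathbf L^*)^p .
$$

This proves the first assertion, with $c=c_1\delta^p/(2C_2)$.

By (2), each summand of (1) is $p$-Lipschitz with respect to $\Delta$ and takes values in $[0,1]$. Hoeffding's inequality on a finite net shows that, for every $\epsilon>0$,

$$
\sup_{\mathbf L}\bigl|e_{l_p}(\mathcal X,\mathbf L)-\mathbb E\,e_{l_p}(\mathcal X,\mathbf L)\bigr|\le\epsilon N\quad\text{w.o.p.} \tag{17}
$$

The second assertion follows. ∎

## 4. Discussion

### 4.1. The earlier proof for $1<d<D-1$

Lemma 4.3 of [4] concerns nonorthogonal subspaces $L_1,L_2$ with $\dim L_1-\dim(L_1\cap L_2)\ge2$. It states that there are infinitely many $L$ for which $P_L$ has the same diagonal blocks as $P_{L_2}$, with respect to $L_1\oplus L_1^\perp$.

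Let $D=4$ and $d=2$, and let $L_2$ be the graph of $W=\operatorname{diag}(1,2)$ over $L_1$. The two blocks are $(I+W^TW)^{-1}$ and $I-(I+WW^T)^{-1}$. Any $L$ with these blocks is the graph of a matrix $W'$ with

$$
W'^TW'=W'W'^T=\operatorname{diag}(1,4).
$$

Such a matrix commutes with $\operatorname{diag}(1,4)$, so $W'=\operatorname{diag}(\pm1,\pm2)$. There are therefore exactly four such subspaces. Theorem 1.2 shows that the theorem deduced from this lemma in [4] is nevertheless correct.

### 4.2. Implications for the $K$-subspaces algorithm

At a fixed point of this algorithm, each point is assigned to a nearest subspace, and each subspace is a least squares fit to its points. The corresponding derivatives then sum to zero, which contradicts (7) however ties are broken. Thus Theorem 1.1 with $p=2$ also excludes fixed points within distance $c\beta$ of $\mathbf L^*$. No initialization removes the bias.

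### 4.3. Open directions

We do not know whether every outlier distribution prevents recovery when $1<p<2$ and $2\le D-d\le10$, and we do not claim that 11 is the best threshold. The constant in Theorem 1.1 comes from compactness, and its dependence on $\eta$ and on the dimensions remains to be estimated. It would also be interesting to know how large $\gamma(\Omega)$ can be in Theorem 1.3.

## Appendix: Supplementary details

### A.1. Proof of Lemma 2.1

By (3), $|\nabla(s_j-s_1)|^2=8s_1(1-s_1)$ on $W_x^j$. The coarea formula and the independence of $s_1$ and $s_j$ give

$$
\int|b_1|^{1-z}\,|\nabla(s_j-s_1)|\,d\sigma_x^j\le\int_0^1s^{(1-z)/2}\sqrt{8s(1-s)}\ \varrho(s)^2\,ds. \tag{18}
$$

The integrand on the right has exponent $n-1-z/2$ at $0$ and exponent $d-3/2$ at $1$. The integral is thus finite for all $z<2n$. Taking $z=1$ shows that the walls have finite area.

The rest of the boundary of $U_x$ lies in the sets $\{s_1=s_j\in\{0,1\}\}$ and $\{0<s_1=s_j=s_l<1\}$. These are submanifolds of codimension at least two. The Gauss–Green theorem holds for open sets whose boundary is $C^1$ outside a closed set of zero surface measure ([7], Section 9.3), and it gives (4). The total variation is independent of $x$ by rotation invariance.

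Now let $\psi$ be admissible with exponent $z<n$. Then $\int|b_1|^{-z}\,d\gamma<\infty$. Multiply $\psi$ by a smooth cutoff that vanishes for $|b_1|\le\epsilon$, equals 1 for $|b_1|\ge2\epsilon$ and has gradient $O(1/\epsilon)$. In the product rule, the term that differentiates the cutoff has mass at most

$$
C\int_{|b_1|\le2\epsilon}|b_1|^{-z}\,d\gamma\longrightarrow0 .
$$

By (18) and dominated convergence,

$$
\partial(\psi\mathbf 1_{U_x})=\mathbf 1_{U_x}\nabla\psi\ \gamma+\psi\,\partial\mathbf 1_{U_x}.
$$

Both terms are bounded in total variation, uniformly in $x$. Integration against $\nu$ gives (5). ∎

### A.2. Proof of Lemma 2.2

Put $v=y-1$ and

$$
\epsilon=1-\frac{R_1}{R_2}=\frac{2(d+4)}{n'(n'+d+2)}\le\bar\epsilon:=\frac{d+4}{3(d+8)}<\frac13 .
$$

The left side of (6) equals $\tau(v^2-\epsilon)+d\,q_z$, where

$$
q_z=\frac{y^2}{z+4}-\frac{2y}{z+2}+\frac{1-\epsilon}z .
$$

We have

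$$
q_z-q_1=(1-z)\Bigl[\frac{y^2}{5(z+4)}-\frac{2y}{3(z+2)}+\frac{1-\epsilon}z\Bigr]\ge0,
$$

because $5z(z+4)\le9(1-\epsilon)(z+2)^2$. Also $q_1\ge1-\epsilon-5/9>0$. This settles the case $v^2\ge\epsilon$.

Suppose that $v^2<\epsilon$, so that $|v|<0.6$. Since $R_2\le(d+8)/4$, we have $0\le\tau\le\bar\tau:=(d+8)y/4-1$. The left side of (6) is thus at least

$$
\bar\tau(v^2-\bar\epsilon)+d\Bigl(\frac{y^2}5-\frac{2y}3+1-\bar\epsilon\Bigr).
$$

We substitute $\bar\epsilon\bar\tau=(d+4)y/12-\bar\epsilon$ and use $(d-1)\bar\epsilon\le(d-1)/3$. This gives the lower bound

$$
\frac{d-1}{60}\,(15v^3+27v^2-21v+7)+\frac1{60}\,(135v^3+87v^2-41v+7).
$$

Both cubics are positive for $v\ge0$, since $21^2<4\cdot27\cdot7$ and $41^2<4\cdot87\cdot7$. They are positive for $-0.6<v<0$, since there $15v+27>0$ and $135v+87>0$. ∎

### A.3. Proof of Lemma 3.1

Let $z=2-p\in(0,1)$. The Gegenbauer polynomials $C_k^{z/2}$ satisfy the identity of Pólya and Szegő [11]:

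$$
\int_{-1}^1\frac{(1-y^2)^{(z-1)/2}}{|y-t|^z}\,C_k^{z/2}(y)\,dy=\frac{\pi}{\cos(\pi z/2)}\,\frac{\Gamma(k+z)}{\Gamma(z)\,k!}\,C_k^{z/2}(t),\qquad|t|<1,
$$

where $\Gamma(\cdot)$ is the gamma function. Let $\varpi$ be the multiple of $(1-y^2)^{(z-1)/2}$ for which the operator

$$
\mathcal Tf(t)=p(p-1)\int_{-1}^1|y-t|^{p-2}f(y)\,\varpi(y)\,dy
$$

satisfies $\mathcal T1=2$. The orthonormal polynomials $\pi_k$ for $\varpi$ are then eigenfunctions of $\mathcal T$, with eigenvalues $\lambda_k\ge c/(k+1)$. They satisfy $\|\pi_k\|_\infty\le C(k+1)^{z/2}$ ([12], Sections 4.7 and 7.33).

The $\pi_k$ are also eigenfunctions of the symmetric Gegenbauer differential operator, with eigenvalues $-k(k+z)$. Applying this operator twice shows that the coefficients $c_k$ of $\phi''$ satisfy $|c_k|\le C\|\phi\|_{C^6}(k+1)^{-4}$. Hence

$$
J\phi=\sum_kc_k\lambda_k^{-1}\pi_k
$$

converges uniformly and defines a bounded linear map. Moreover, $J\phi$ is even, $\mathcal TJ\phi=\phi''$ and $J(t^2)=1$. The two sides of the asserted identity are even, vanish at $0$ and have the same second derivative. They are therefore equal. ∎

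### A.4. Proof of Lemma 3.2

Let $\varphi$ be an even smooth function supported in $[-1,1]$, with integral 1. For $j\ge1$ put $\delta_j=1/(10j^2)$ and

$$
\chi_j(t)=1-\sum_{l\in\mathbb Z}\delta_j^{-1}\varphi\Bigl(\frac{t-l-1/2}{\delta_j}\Bigr).
$$

This function is even, 1-periodic and of mean zero. Thus $\chi_j(t)=\sum_{l\ne0}c_{j,l}e^{2\pi ilt}$ with real coefficients, and $|c_{j,l}|\le C(1+\delta_j|l|)^{-8}$. In particular,

$$
\sum_l|c_{j,l}|\,|l|^6\le Cj^{14}.
$$

The closed set $\mathcal C=\{t\in[0,1]:\chi_j(jt)=1\text{ for all }j\}$ contains $0$ and has measure at least $1-2\sum_j\delta_j>1/2$. We take $E=\{u\in B:u_1\in\mathcal C\}$.

Multiply $h$ by a fixed even cutoff that equals 1 on $B$ and is supported inside $2B$. On $B$ we then have $h(u)=\int\hat h(\zeta)e^{i\zeta\cdot u}\,d\zeta$, where $\hat h$ is real and $|\hat h(\zeta)|\le C\|h\|_*(1+|\zeta|)^{-d-21}$. For $u\in E$,

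$$
\begin{aligned}
h(u)&=\sum_{j\ge1}\chi_j(ju_1)\int_{j-1\le|\zeta|<j}\hat h(\zeta)e^{i\zeta\cdot u}\,d\zeta\\
&=\sum_{j\ge1}\sum_{l\ne0}c_{j,l}\int_{j-1\le|\zeta|<j}\hat h(\zeta)\,e^{i(\zeta+2\pi jl\,e_1)\cdot u}\,d\zeta .
\end{aligned}
$$

Each shifted frequency has norm at most $8j|l|$, and its first coordinate has modulus at least $5j|l|$. It therefore lies in $\Gamma\cap\{|\zeta|\ge1\}$. Let $k$ be the sum of the shifted amplitudes. Then

$$
\int|k|\,|\zeta|^6\,d\zeta\le C\int(1+|\zeta|)^{20}\,|\hat h(\zeta)|\,d\zeta\le C\|h\|_* .
$$

Taking real parts completes the proof. ∎

### A.5. Proof of Lemma 3.3 and Proposition 1.4

The argument for the lemma follows [4], Section 2.3. Write $\Delta=\Delta(\mathbf L,\mathbf L^*)$ and $t=\max_i\min_j\operatorname{dist}_G(L_i^*,L_j)$. If $t<\delta/2$, then distinct $L_i^*$ have distinct nearest subspaces, and so $t\ge\Delta$. Since $\delta,\Delta\le\pi\sqrt d/2$, in all cases

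$$
t\ge\delta\Delta/(\pi\sqrt d).
$$

Let $i$ attain the maximum in the definition of $t$. For each $j$, the largest principal angle between $L_i^*$ and $L_j$ is at least $t/\sqrt d$. Hence there is a unit vector $v_j\in L_i^*$ such that

$$
\operatorname{dist}(x,L_j)\ge\frac{2t}{\pi\sqrt d}\,|x\cdot v_j|\quad\text{for all }x\in L_i^* .
$$

The function $\mathbb E_{\hat\mu}\min_j|x\cdot v_j|^p$ is continuous and positive on the compact set $(S^{d-1})^K$, so it is bounded away from zero. This proves Lemma 3.3.

By this lemma and (2), the expected energy per point at $\mathbf L$ exceeds that at $\mathbf L^*$ by at least

$$
c_1\alpha_{\min}\delta^p\Delta^p-p\,\alpha_0m\,\Delta .
$$

This is bounded below by a positive constant when $\Delta\ge C\beta$, where $C=2\bigl(p/(c_1\alpha_{\min}\delta^p)\bigr)^{1/(p-1)}$. Proposition 1.4 now follows from (17), which holds for all $p>1$ and all dimensions. ∎
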